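# The Edge of Stability of Concurrent Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent Adversarial Learning (ConAdv) was designed to steer large-batch training toward flat minima, and it saves time by attacking weights that are $\tau$ steps old. With a fresh attack and step size $\eta$, a linearly stable minimum has sharpness below $2/\eta$. Delaying the entire gradient only lowers this ceiling. We ask how sharp a stable minimum can be when only the attack is delayed, and we determine the answer exactly for every delay and every attack strength $\gamma$. Even delays keep the ceiling $2/\eta$. Odd delays raise it to an explicit algebraic function of $\gamma$ that grows like $\gamma^{1+1/\tau}/\eta$. This growth comes from non-commuting curvature matrices: in every one-dimensional or diagonal model, the sharpness stays below $4/\eta$. For the delay used in practice, $\tau=1$, we also find sharp asymptotics when the attack strength is unrestricted. The ceiling is $(36/\pi^2+o(1))\,d^2/\eta$ with $d$ parameters. It is $(27/(4\pi^4)+o(1))\log^2|\mathcal B|/\eta$ among minima that withstand isotropic gradient noise at batch size $|\mathcal B|$.

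## 1 Introduction

Training on thousands of processors requires very large batches, and large batches tend to end in sharp minima (Keskar et al., 2017). One safeguard remains when the gradient noise is gone. Gradient descent with step size $\eta$ is repelled by any minimum whose top Hessian eigenvalue, or **sharpness**, exceeds $2/\eta$. This threshold is called the edge of stability (Wu et al., 2018; Cohen et al., 2021).

Liu et al. (2022) use adversarial examples as a further push toward flat regions. Their method, ConAdv, generates these examples from stale weights, so that the attack and the weight update can run in parallel. It matches the accuracy of its sequential counterpart, DisAdv, on ImageNet at batch sizes up to 96K.

But does a stale attack keep the safeguard? One would expect so, since ConAdv lies between fresh and fully delayed gradient descent, and both respect the bound $2/\eta$. However, ConAdv splits the Hessian into two parts. The curvature of the loss at fixed examples acts immediately, while the curvature due to the attacker's response acts late. The two parts need not commute, and we show that this lets ConAdv converge to minima of unbounded sharpness.

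The contributions of this paper are as follows.

- We find the exact edge of stability of ConAdv for every delay and attack strength (Theorem 1). It stays bounded as the attack grows stronger if and only if the delay is even.
- For $\tau=1$, we find the dependence of the edge on the dimension (Theorem 2) and on the batch size (Theorem 3), with sharp constants.
- We show that the effect persists with momentum (Theorem 4). We also give an integer example on which ConAdv reaches an arbitrarily sharp minimum in finitely many steps.

## 2 Background

### 2.1 Large-Batch and Asynchronous Training

Wu et al. (2018) use linear stability to describe which minima an optimizer can reach. Giladi et al. (2020) extend this approach to fully delayed gradients. They obtain the threshold $\frac2\eta\sin\frac{\pi}{4\tau+2}$, which is the scalar criterion of Levin and May (1976). Yang et al. (2021) treat unequal forward and backward delays in a one-dimensional model. Holanda and Cunha (2026) give a sufficient condition for stability when the delay varies with depth.

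### 2.2 Adversarial Learning

The convergence theorem of Liu et al. (2022) assumes $\eta\le1/L$, where $L$ bounds the smoothness of the objective. It therefore covers only sharpness up to $1/\eta$. Long and Bartlett (2023) derive an edge of stability for sharpness-aware minimization. Feng and Paudice (2026) study adversarial training with large steps and find that its sharpness can fall well below $2/\eta$. Both works use fresh perturbations.

### 2.3 Delay Equations and Matrix Polynomials

Kuruklis (1994) gives the exact stability region of the scalar equation with one fresh and one delayed term. The parity of the delay already matters there. Kipnis and Malygina (2011) cover simultaneously triangularizable matrices, which for symmetric matrices means commuting ones. Kipnis and Komissarova (2006) give sufficient conditions for general matrices. We are not aware of earlier work that determines how large a stable non-commuting symmetric pair can be.

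Our proofs borrow four classical ideas:

- approximating Hermitian matrices by nilpotent ones (Hedlund, 1972; Kahan, 1973);
- symmetric factorization of matrix polynomials (Gohberg et al., 1982);
- Livšic's characteristic function and triangular model (Brodskii, 1971);
- extremal contractions with prescribed spectrum (Pták and Young, 1980).

## 3 Main Results

In this section, we first linearize ConAdv and then state the theorems. All proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm.

### 3.1 Concurrent Adversarial Learning near a Minimum

With weights $\theta\in\mathbb R^d$ and attacks $\hat x_i(\cdot)$, the full-batch ConAdv update is

$$
\theta_{t+1}=\theta_t-\frac{\eta}{2n}\sum_{i=1}^n\Big[\nabla_\theta\mathcal L(\theta_t,x_i)+\nabla_\theta\mathcal L\big(\theta_t,\hat x_i(\theta_{t-\tau})\big)\Big].\tag{1}
$$

DisAdv is the case $\tau=0$. The fixed points do not depend on $\tau$. Let $\theta^*$ be one of them. We cover both the exact attack and the one-step attack that appear in Liu et al. (2022).

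**Assumption 1.** One of the following holds.

(a) The loss $\mathcal L$ is $C^2$ and strongly concave in $x$ on the perturbation set $\mathcal X_i$. The attack $\hat x_i(\theta)$ is its maximizer there, and $\hat x_i(\theta^*)$ is an interior point.

(b) The attack is $\hat x_i(\theta)=x_i+\alpha\nabla_x\mathcal L(\theta,x_i)$ with $\alpha>0$. The loss on sample $i$ is $\frac12(f(\theta,x)-y_i)^2$ for a $C^2$ model $f$, and $f(\theta^*,x_i)=y_i$ for all $i$.

**Lemma 1.** *Under Assumption 1, the linearization of (1) in $u_t=\theta_t-\theta^*$ is*

$$
u_{t+1}=(I-A)u_t-Bu_{t-\tau}.\tag{2}
$$

*Here $A/\eta$ is the Hessian of the training loss with the examples held fixed, and $B\succeq0$.*

*Under (a), $(A+B)/\eta$ is the Hessian of the objective $\mathcal L_D(\theta)=\frac1{2n}\sum_i[\mathcal L(\theta,x_i)+\mathcal L(\theta,\hat x_i(\theta))]$. Every symmetric pair with $B\succeq0$ arises from a quadratic loss.*

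*Under (b), $B\preceq\gamma A$ whenever $\gamma\ge\frac\alpha2\max_i\|\nabla_xf(\theta^*,x_i)\|^2$. Every pair with $A\succ0$ and $0\preceq B\preceq\gamma A$ arises from a model satisfying this bound.*

We therefore say that the **attack strength** is at most $\gamma$ if $0\preceq B\preceq\gamma A$. In units of $1/\eta$, the sharpness is $\|A\|$ with the examples held fixed and $\|A+B\|$ with the attacker's response included.

We call $(A,B)$ **stable** if

$$
P(z)=z^{\tau+1}I+z^\tau(A-I)+B
$$

is invertible for all $|z|\ge1$. In that case (1) converges exponentially to $\theta^*$ from all nearby initial weights. For an overparameterized model, the results below apply to (2) after removing the common kernel of $A$ and $B$. DisAdv is stable exactly when $0\prec A+B\prec2I$.

### 3.2 Does a Stale Attack Still Exclude Sharp Minima?

Looking only at real $z$ gives a necessary condition.

**Lemma 2.** *If $(A,B)$ is stable, then $A+B\succ0$ and*

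$$
A+(-r)^{-\tau}B\prec(r+1)I\qquad\text{for all }r\ge1.\tag{3}
$$

*If in addition $AB=BA$, then $\|A+B\|<4$.*

In commuting models with an odd delay, the bound $4$ is enforced by complex roots leaving the unit disk. Our main theorem shows that in high dimension the complex roots impose no restriction on sharpness beyond (3).

For odd $\tau$ and $\gamma>0$, let $r_\gamma$ be the unique positive solution of $r^{\tau+1}=\gamma\big((\tau+1)r+\tau\big)$. Define

$$
e_\tau(\gamma)=\begin{cases}\dfrac{2}{1-\gamma},&\gamma<\dfrac1{2\tau+1},\\[3mm] 1+\dfrac{\tau+1}{\tau}\,r_\gamma,&\gamma\ge\dfrac1{2\tau+1}.\end{cases}
$$

**Theorem 1.** *Fix $\tau\ge1$ and $\gamma>0$. Take suprema over all dimensions and all stable real symmetric pairs with $0\preceq B\preceq\gamma A$.*

1. *If $\tau$ is even, then $\sup\|A\|=\sup\|A+B\|=2$.*
2. *If $\tau$ is odd, then $\sup\|A\|=e_\tau(\gamma)$ and $\sup\|A+B\|=(1+\gamma)\,e_\tau(\gamma)$.*

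For $\tau=1$ and $\gamma\ge1/3$, the edge of stability is therefore

$$
\frac1\eta\Big(1+\gamma+\sqrt{\gamma^2+\gamma}\Big)^2 .
$$

For each odd $\tau$, it is asymptotic to $((\tau+1)\gamma)^{1+1/\tau}/(\tau\eta)$ as $\gamma\to\infty$. Every pair in the theorem satisfies $(1+\gamma)A\succeq A+B\succ0$. By Lemma 1, the suprema are thus the same for both attacks in Assumption 1.

The lower bound is the main difficulty. We connect a stable scalar model to a very sharp one by a path, and place the whole path on the diagonal of a matrix polynomial. A small non-commuting perturbation moves all the roots to those of the stable endpoint. The perturbed polynomial has terms that ConAdv cannot produce directly, so we generate them through auxiliary weights that the attacker does not affect.

### 3.3 Dimension, Batch Size and Momentum

We now set $\tau=1$, as Liu et al. do in their experiments. The next two theorems place no limit on the attack strength.

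**Theorem 2.** *As $d\to\infty$, the supremum of $\|A+B\|$ over stable real $d\times d$ pairs with $A,B\succeq0$ is*

$$
\Big(\frac{36}{\pi^2}+o(1)\Big)d^2 .
$$

A stable minimum may still amplify noise. To model a batch of size $|\mathcal B|$, add independent centered noise with covariance $(\nu^2/|\mathcal B|)I$ at each step of (2). Write $P(z)^{-1}=\sum_{t\ge0}G_tz^{-t-2}$. The stationary error is $\mathbb E\|u_t\|^2=\nu^2V/|\mathcal B|$, where

$$
V=\sum_{t\ge0}\|G_t\|_F^2=\frac1{2\pi}\int_0^{2\pi}\|P(e^{i\phi})^{-1}\|_F^2\,d\phi .
$$

Keeping this error below a fixed tolerance means $V\le K$, with $K$ proportional to $|\mathcal B|$.

**Theorem 3.** *As $K\to\infty$, the supremum of $\|A+B\|$ over stable real pairs of any dimension with $A,B\succeq0$ and $V\le K$ is*

$$
\Big(\frac{27}{4\pi^4}+o(1)\Big)\log^2K .
$$

Gradient noise therefore restores a dimension-free ceiling. Unlike the ceiling of DisAdv, it grows without bound with the batch size.

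Finally, add heavy-ball momentum $\beta(u_t-u_{t-1})$ to (2), with $0\le\beta<1$. Stability now refers to $P(z)=z^2I+z(A-(1+\beta)I)+\beta I+B$. The corresponding edge for DisAdv is $2(1+\beta)$.

**Theorem 4.** *Let $\gamma\ge(1-\beta)/(3+\beta)$. With momentum $\beta$ and $\tau=1$, the suprema in Theorem 1 become*

$$
\sup\|A\|=\big(\sqrt{1+\gamma}+\sqrt{\beta+\gamma}\big)^2,\qquad \sup\|A+B\|=(1+\gamma)\sup\|A\| .
$$

## 4 Examples

### 4.1 Finite-Time Convergence to a Sharp Minimum

Let $\tau=1$, and let $N$ be the $d\times d$ matrix with ones strictly above the diagonal and zeros elsewhere. Take

$$
A_{ij}=1,\qquad B_{ij}=\min(i,j)-1 .
$$

Then $A=I+N+N^\top\succeq0$ and $B=N^\top N$. Hence $P(z)=(zI+N^\top)(zI+N)$ and $\det P(z)=z^{2d}$. The iteration (2) is nilpotent, so **it reaches the minimizer exactly within $2d$ steps from every initialization.**

The matrix $A+B=(I+N)^\top(I+N)$ has entries $\min(i,j)$. Its inverse is the second-difference matrix with one free end, whose eigenvalues are $4\sin^2\frac{(2k-1)\pi}{4d+2}$ for $k=1,\dots,d$. Therefore

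$$
\|A+B\|=\|I+N\|^2=\frac1{4\sin^2\frac{\pi}{4d+2}}\sim\frac{4d^2}{\pi^2}.\tag{4}
$$

This is about $2.62$, $5.05$ and $44.8$ for $d=2$, $3$ and $10$. At the same step size, DisAdv is already unstable for $d=2$. The commuting bound fails for $d=3$.

### 4.2 Analysis of the Attack Strength

Table 1 evaluates the formula of Theorem 1.

**Table 1:** Edge of stability $\sup\|A+B\|$, in units of $1/\eta$.

| Delay | $\gamma=0.1$ | $\gamma=1$ | $\gamma=10$ |
|---|---|---|---|
| $0$ (DisAdv) or even | 2 | 2 | 2 |
| $1$ | 2.44 | 11.66 | 461.7 |
| $3$ | 2.44 | 6.76 | 64.4 |
| $5$ | 2.44 | 5.74 | 42.8 |

With $\beta=0.9$ and $\gamma=1$, Theorem 4 gives $15.6$, compared with $3.8$ for DisAdv.

## 5 Conclusions

We determined how sharp a stable minimum of ConAdv can be. With an even delay, every stable minimum is also stable for DisAdv. With an odd delay, no bound on sharpness holds in terms of the step size alone. Choosing $\tau=2$ thus retains both concurrency and the $2/\eta$ ceiling, although it may require a smaller step.

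These results describe which minima can attract the iteration. They do not predict which minima a particular network reaches, and they do not model LARS, batch normalization or active perturbation constraints. The dependence on dimension and noise for odd $\tau\ge3$ remains open.

## A Appendix

Scalars added to matrices denote multiples of $I$.

Two of the constructions produce complex Hermitian pairs. To make them real, replace each matrix $H=H_1+iH_2$ by $\begin{pmatrix}H_1&-H_2\\H_2&H_1\end{pmatrix}$. A fixed unitary transforms this matrix into $H\oplus\bar H$. The replacement therefore preserves norms, matrix inequalities and stability, and it doubles $V$.

We also use the extended maximum principle (Ransford, 1995). Let $u$ be subharmonic and bounded above on a domain contained in a half-plane. If $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$.

### A.1 The proof of Lemma 1

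Differentiating (1) gives (2), with $A$ as stated and

$$
B=\frac\eta{2n}\sum_i\nabla^2_{\theta x}\mathcal L(\theta^*,\hat x_i(\theta^*))\,D\hat x_i(\theta^*).
$$

Under (a), we have $\nabla_x\mathcal L(\theta,\hat x_i(\theta))=0$ near $\theta^*$. The implicit function theorem gives $D\hat x_i=(-\nabla^2_{xx}\mathcal L)^{-1}\nabla^2_{x\theta}\mathcal L$, so $B\succeq0$. The same identity shows that (1) with $\tau=0$ is gradient descent on $\mathcal L_D$. Hence $A+B=\eta\nabla^2\mathcal L_D(\theta^*)$.

Conversely, take a single sample $x_1=0$ and

$$
\eta\,\mathcal L(\theta,x)=\tfrac12\theta^\top A\theta+x^\top(2B)^{1/2}\theta-\tfrac12\|x\|^2 .
$$

Near $\theta^*=0$, the attack is $(2B)^{1/2}\theta$, and (1) is exactly (2).

Under (b), put $g_i=\nabla_\theta f(\theta^*,x_i)$ and $\gamma_i=\frac\alpha2\|\nabla_xf(\theta^*,x_i)\|^2$. The residuals vanish, so $\hat x_i(\theta^*)=x_i$ and $\nabla^2_{\theta x}\mathcal L=g_i(\nabla_xf)^\top$. Also $D\hat x_i=\alpha\nabla^2_{x\theta}\mathcal L$. Thus

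$$
A=\frac\eta n\sum_ig_ig_i^\top,\qquad B=\frac\eta n\sum_i\gamma_i\,g_ig_i^\top\preceq\big(\max_i\gamma_i\big)A.
$$

Conversely, diagonalize $A^{-1/2}BA^{-1/2}=\sum_{i=1}^d\gamma_iv_iv_i^\top$, where $0\le\gamma_i\le\gamma$. Take $n=d$ distinct scalar inputs and $f(\theta,x)=f_0(x)+\theta^\top\varphi(x)$. Choose polynomials with $f_0(x_i)=y_i$, $f_0'(x_i)=\sqrt{2\gamma_i/\alpha}$ and $\varphi(x_i)=\sqrt{d/\eta}\,A^{1/2}v_i$. This realizes $(A,B)$ at $\theta^*=0$. ∎

### A.2 The proof of Lemma 2

For real $x$ with $|x|\ge1$, the matrix $x^{-\tau}P(x)=x-1+A+x^{-\tau}B$ is symmetric and invertible. It is positive definite as $x\to+\infty$ and negative definite as $x\to-\infty$. By continuity, it is positive definite for all $x\ge1$ and negative definite for all $x\le-1$. Taking $x=1$ and $x=-r$ proves the first two claims.

For even $\tau$, (3) with $r=1$ gives $\|A+B\|<2$. For odd $\tau$, a commuting pair splits into stable scalar pairs $(a,b)$. The product of the roots has modulus $|b|<1$, and (3) gives $a-b<2$. Hence $a+b<4$. ∎

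### A.3 The proof of Theorem 1

We need the following known fact (Hedlund, 1972; Kahan, 1973) and include its short proof.

**Lemma 3.** *There are $k\times k$ matrices $D$ and $Z$ such that $D\succeq0$, $\|D\|=1$, $Z$ is strictly upper triangular, and $\|D-Z\|\to0$ as $k\to\infty$.*

*Proof.* Let $Z_0$ have entries $1/(j-i)$ for $j>i$ and zeros elsewhere. Hilbert's inequality states that $\|Z_0-Z_0^\top\|\le\pi$. The matrix $Z_0+Z_0^\top$ is Toeplitz with integrable symbol $-2\log|1-e^{i\phi}|\ge-2\log2$. Hence $E=\frac12(Z_0+Z_0^\top)+\log2$ is positive semidefinite, and $\|E-Z_0\|\le\pi/2+\log2$. Testing on the constant vector gives $\|E\|\ge\sum_{j=1}^{k-1}(1/j-1/k)\to\infty$. Take $D=E/\|E\|$ and $Z=Z_0/\|E\|$. ∎

**Even delays.** Lemma 2 gives $0\preceq A\preceq A+B\prec2$. The scalar pairs $(a,0)$ with $a\uparrow2$ are stable, so both suprema equal $2$.

From now on $\tau$ is odd and $e=e_\tau(\gamma)$.

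**Upper bound.** By (3), $(1-\gamma r^{-\tau})A\prec r+1$ for every $r\ge1$. If $\gamma<1/(2\tau+1)$, take $r=1$. Otherwise $r_\gamma\ge1$, and at $r=r_\gamma$ we have

$$
1-\gamma r^{-\tau}=\frac{\tau(r+1)}{(\tau+1)r+\tau}.
$$

In both cases $A\prec e$, and hence $A+B\prec(1+\gamma)e$.

**Lower bound for $\gamma<1/(2\tau+1)$.** Put $(a,b)=(e,\gamma e)$. Then $a=2+b$ and $b\tau<1$. The scalar polynomial factors as

$$
z^{\tau+1}+(1+b)z^\tau+b=(z+1)\Big(z^\tau+b\sum_{j=0}^{\tau-1}(-z)^j\Big),
$$

and the second factor has no zero with $|z|\ge1$.

Multiply $(a,b)$ by $1-\varepsilon$ for a small $\varepsilon>0$. Then $\tau$ roots stay inside the unit disk, and the remaining root is real and close to $-1$. The new polynomial has even degree and equals $2\varepsilon>0$ at $-1$. It therefore has an even number of roots in $(-\infty,-1]$, which must be zero. So the pair is stable, and we let $\varepsilon\to0$.

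**Lower bound for $\gamma\ge1/(2\tau+1)$.** For a scalar or matrix polynomial $Q$, write $Q^\dagger(z)=Q(\bar z)^*$.

*Step 1: a path of scalar models.* Let $r=r_\gamma$, so that $\gamma e=r^{\tau+1}/\tau$. The pair $(e,\gamma e)$ has the polynomial

$$
z^{\tau+1}+\tfrac{\tau+1}{\tau}\,rz^\tau+\tfrac1\tau r^{\tau+1},
$$

which is nonnegative on $\mathbb R$ by the AM–GM inequality. Fix $\varepsilon\in(0,1)$ and $0<b_0<\min(1,\gamma)$. For $s\in[0,1]$, set

$$
(a_s,b_s)=\big(1-(1-\varepsilon)s\big)(1,b_0)+(1-\varepsilon)s\,(e,\gamma e),\qquad p_s(z)=z^{\tau+1}+(a_s-1)z^\tau+b_s .
$$

The polynomial $p_0=z^{\tau+1}+b_0$ is positive on $\mathbb R$, and its zeros lie in the open unit disk. By convexity, every $p_s$ is positive on $\mathbb R$. Moreover,

$$
b_s>0,\qquad\gamma a_s-b_s\ge\mu:=\varepsilon(\gamma-b_0)>0 .
$$

*Step 2: scalar factorization.* Choose distinct $c_1,\dots,c_\tau\in(0,\frac12)$ and let $g(z)=\prod_i(z-c_i)$. For $\delta>0$, define the real monic polynomial

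$$
f_s=g\,p_s-\delta z^\tau g'=g\,b_s+z^\tau\big[(z-1+a_s)g-\delta g'\big].\tag{5}
$$

By compactness, the zeros of the $p_s$ are bounded and stay a positive distance from $\mathbb R$. So for small $\delta$, uniformly in $s$, the zeros of $f_s$ form three separated groups. There are $(\tau+1)/2$ zeros near those of $p_s$ in the upper half-plane, their conjugates, and $\tau$ zeros near the $c_i$. This gives

$$
f_s=q_s\,m_s\,q_s^\dagger ,
$$

with monic factors whose coefficients are continuous in $s$. Fix $\delta<\mu/(2\gamma\tau)$ small enough that:

- $q_s$ has degree $(\tau+1)/2$ and $q_s(0)\ne0$;
- $m_s$ is real of degree $\tau$, with all zeros in $|z|<3/4$;
- all zeros of $q_0$ lie in $|z|<1$.

*Step 3: moving the roots.* Take $D$ and $Z$ from Lemma 3. Below, $o(1)$ means convergence to zero in spectral norm as $k\to\infty$, coefficient by coefficient. All earlier choices stay fixed.

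Substitute $D$ for $s$ by the spectral theorem, obtaining $a_D,b_D,f_D,q_D,m_D$. These all commute, and $f_D=q_Dm_Dq_D^\dagger$.

Approximate each nonleading coefficient of $q_s$, uniformly on $[0,1]$, by a polynomial in $s$ with the same value at $s=0$. Evaluate these polynomials at $Z$, and call the resulting monic matrix polynomial $Q$. For each fixed polynomial $\varphi$, we have $\varphi(Z)-\varphi(D)=o(1)$. Letting the approximations improve slowly enough with $k$, we obtain

$$
Q-q_D=o(1).
$$

The matrix $Q(z)$ is upper triangular, and every diagonal entry equals $q_0(z)$. Hence $Q(z)$ and $Q^\dagger(z)$ are invertible for $|z|\ge1$.

*Step 4: restoring the low-order terms.* Since $\min_s|q_s(0)|>0$, the inverses $Q(0)^{-1}$ are bounded for large $k$. Let $M(z)$ be $z^\tau I$ plus the Taylor polynomial of degree $\tau-1$ at $0$ of

$$
g(z)\,Q(z)^{-1}\,b_D\,Q^\dagger(z)^{-1}.
$$

This function is Hermitian for small real $z$, so $M$ has Hermitian coefficients. By construction,

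$$
QMQ^\dagger=g\,b_D+z^\tau T,\tag{6}
$$

where $T$ is a monic polynomial of degree $\tau+1$ with Hermitian coefficients.

By (5), the same recipe applied to $q_D$ in place of $Q$ returns $m_D$. The coefficients of $M$ are fixed noncommutative polynomials in $b_D$, $Q(0)^{-1}$, the coefficients of $Q$, and their adjoints. Therefore $M-m_D=o(1)$.

For $|z|\ge1$, we have $|m_s(z)|\ge(|z|/4)^\tau$, so $\|m_D(z)^{-1}\|\le(4/|z|)^\tau$. Also $\|M(z)-m_D(z)\|\le o(1)|z|^\tau$. Thus, for large $k$, $M(z)$ is invertible throughout $|z|\ge1$.

*Step 5: auxiliary weights.* Expand in partial fractions:

$$
\frac{T(z)}{g(z)}=z-1+A_0-\sum_{i=1}^\tau\frac{W_i}{z-c_i}.
$$

The matrices $A_0$ and $W_i$ are Hermitian. We have $QMQ^\dagger-f_D=o(1)$ and $g'/g=\sum_i1/(z-c_i)$. Comparing (5) with (6) therefore gives $A_0=a_D+o(1)$ and $W_i=\delta I+o(1)$. In particular, $W_i\succ0$ for large $k$.

Set $U=(W_1^{1/2},\dots,W_\tau^{1/2})$ and define

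$$
A=\begin{pmatrix}A_0&U\\U^*&\bigoplus_i(1-c_i)I\end{pmatrix},\qquad B=\begin{pmatrix}b_D&0\\0&0\end{pmatrix}.
$$

*Step 6: verification.* Let $|z|\ge1$. The lower right block of $z^{-\tau}P(z)$ is $\bigoplus_i(z-c_i)I$, which is invertible. Its Schur complement is

$$
\frac{T(z)}{g(z)}+z^{-\tau}b_D=\frac{Q(z)M(z)Q^\dagger(z)}{z^\tau g(z)},
$$

which is invertible by Steps 3 and 4. So $(A,B)$ is stable.

Clearly $B\succeq0$. The lower right block of $\gamma A-B$ is positive definite, and for large $k$ its Schur complement satisfies

$$
\gamma A_0-b_D-\gamma\sum_i\frac{W_i}{1-c_i}\succeq\mu-2\gamma\tau\delta-o(1)\succ0 .
$$

Hence $B\preceq\gamma A$.

Finally, test on a unit eigenvector of $D$ with eigenvalue $1$, padded with zeros. This gives $\|A\|\ge a_1-o(1)$ and $\|A+B\|\ge a_1+b_1-o(1)$. Make the pair real, let $k\to\infty$, and then let $\varepsilon\to0$. Since $(a_1,b_1)\to(e,\gamma e)$, the theorem follows. ∎

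### A.4 From resolvent growth to sharpness

In A.4–A.6, $\tau=1$, the pair $A,B\succeq0$ is stable, and $h=\|A+B\|$.

For a complex unit vector $v$ and $z=x+iy$, we have $\operatorname{Im}v^*P(z)v=y(2x-1+v^*Av)$. Consequently,

$$
\|P(x+iy)^{-1}\|\le\frac1{(2x-1)|y|}\qquad(x>\tfrac12,\ y\ne0).\tag{7}
$$

For $\rho\ge3$, let $\Gamma_\rho=\{z:|z-1|=\rho,\ \operatorname{Re}z\le1\}$. Constants $C_\rho$ depend only on $\rho$.

**Lemma 4.** *Let $\sigma,\kappa\ge0$, and suppose that $\log\|P(z)^{-1}\|\le\sigma(1-\operatorname{Re}z)/\rho^2+\kappa$ on $\Gamma_\rho$. Then*

$$
\sqrt h\le\frac\sigma\pi+C_\rho\big(\kappa+\log(2+h)\big).
$$

*Proof.* Put $S=B^{1/2}$, $\omega=\|S\|$ and $w=z-1$. Inequality (3) with $r=1+\omega$ gives $\|A\|\le2+2\omega$. Thus $\sqrt h\le\omega+2$, and it suffices to bound $\omega$. We may assume $\omega\ge2\rho$.

Let $R=A\oplus I$ and $J=\begin{pmatrix}0&-S\\S&0\end{pmatrix}$. For $|z|\ge1$, direct multiplication shows that

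$$
(w+R-J)^{-1}=\begin{pmatrix}zP^{-1}&-P^{-1}S\\SP^{-1}&z^{-1}(I-SP^{-1}S)\end{pmatrix}.\tag{8}
$$

Define $Y(w)=(w+R-J)^{-1}R^{1/2}$ and the characteristic function $\Theta(w)=I-2R^{1/2}Y(w)$. Using $R^{1/2}=(w+R-J)Y$ and $J^*=-J$, we obtain

$$
\Theta^*\Theta=I-4(\operatorname{Re}w)\,Y^*Y.\tag{9}
$$

So $\Theta$ is unitary on the imaginary axis. Applying $\partial/\partial w$ to (9) there gives $\Theta^*\Theta'=-2Y^*Y$. Hence $\|\Theta'(iy)\|=2\|Y(iy)\|^2$, and (9) yields

$$
\log\|\Theta(-x+iy)\|=x\,\|\Theta'(iy)\|+o(x)\qquad(x\downarrow0).\tag{10}
$$

Choose $v\ne0$ with $Jv=i\omega v$. Then $(i\omega+R-J)v=Rv$, which is nonzero by (8). So $\xi=R^{1/2}v$ is nonzero, $Y(i\omega)\xi=v$, and $\Theta(i\omega)\xi=-\xi$. As $y$ runs from $\omega$ to $\infty$, the curve $\Theta(iy)\xi$ joins $-\xi$ to $\xi$ on a sphere. Therefore

$$
\int_\omega^\infty\|\Theta'(iy)\|\,dy\ge\pi.\tag{11}
$$

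We now bound the integrand. By (8) and the hypothesis, on the left half of the circle $|w|=\rho$ we have

$$
\log\|\Theta(w)\|\le-\sigma\operatorname{Re}(1/w)+\Lambda,\qquad\Lambda=\kappa+C_\rho\log(2+h).
$$

Let $\psi(w)=\int_{-\rho}^{\rho}|\operatorname{Re}w|\,|w-it|^{-2}\,dt$ be the angle subtended at $w$ by the segment $[-i\rho,i\rho]$. It is bounded and harmonic in the left half-plane. It equals $\pi/2$ on the semicircle and vanishes on the axis outside the segment.

The function $\log\|\Theta\|$ is subharmonic and bounded on $\{\operatorname{Re}w<0,\ |w|>\rho\}$, and it vanishes on the axis. By the maximum principle, throughout this domain

$$
\log\|\Theta(w)\|\le-\sigma\operatorname{Re}(1/w)+\tfrac2\pi\Lambda\,\psi(w).
$$

Comparing with (10), for $y\ge2\rho$ we get

$$
\|\Theta'(iy)\|\le\frac\sigma{y^2}+\frac{4\rho\Lambda}{\pi(y^2-\rho^2)}\le\frac{\sigma+2\rho\Lambda}{y^2}.
$$

Now (11) gives $\omega\le(\sigma+2\rho\Lambda)/\pi$. ∎

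### A.5 The proof of Theorem 2

**Upper bound.** Fix $\varepsilon\in(0,\frac14)$ and put $x_0=\frac12+\varepsilon$. Let $z_j$ be the zeros of $\det P$ with $\operatorname{Re}z_j<x_0$, counted with multiplicity. There are at most $2d$ of them, all in the unit disk. Let $z_j'=2x_0-\bar z_j$ be their mirror images, and set

$$
F(z)=P(z)^{-1}\,\frac{z-x_0}{z-x_0-1}\prod_j\frac{z-z_j}{z-z_j'} .
$$

This rational function has no poles in $\operatorname{Re}z<x_0$ and vanishes at infinity. By (7), $\|F\|\le1/(2\varepsilon)$ on the line $\operatorname{Re}z=x_0$. The same bound therefore holds to the left of the line.

For $z\in\Gamma_\rho$ with $x=\operatorname{Re}z\le x_0$, we have $|z-x_0-1|\le2|z-x_0|$ and

$$
\log\frac{|z-z_j'|}{|z-z_j|}=\frac12\log\Big(1+\frac{4(x_0-x)(x_0-\operatorname{Re}z_j)}{|z-z_j|^2}\Big)\le\frac{(3+2\varepsilon)(1-x)}{(\rho-2)^2}.
$$

On the rest of $\Gamma_\rho$, (7) gives $\|P^{-1}\|\le1/\varepsilon$. So Lemma 4 applies with

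$$
\sigma=(6+4\varepsilon)\,d\,\frac{\rho^2}{(\rho-2)^2},\qquad\kappa=\log(1/\varepsilon).
$$

Let $d\to\infty$, then $\rho\to\infty$ and $\varepsilon\to0$. We obtain $\sqrt h\le(6/\pi+o(1))\,d$, uniformly over the pairs.

**Lower bound.** With $N$ as in Section 4.1, $c>0$ and real numbers $y_j$, define

$$
X=\operatorname{diag}\Big(\frac{1-c}2+iy_j\Big)-cN,\qquad A=I-X-X^*=c\,\mathbf 1\mathbf 1^\top,\qquad B=X^*X.\tag{12}
$$

Then $A,B\succeq0$, $P(z)=(z-X^*)(z-X)$ and $\sqrt h=\|I-X\|$.

Take all $y_j=0$ and $c<3$. The pair is real, and it is stable because $|1-c|/2<1$. By (4), $\sqrt h\ge c\|N\|-2=(2c/\pi+o(1))\,d$. Let $c\uparrow3$. ∎

### A.6 The proof of Theorem 3

**Upper bound.** Fix $\varepsilon\in(0,\frac14)$, and put $r=1+2\varepsilon$ and $x_0=r/2$. Note that $V\ge\|G_0\|_F^2\ge1$. Consider the domain $\Omega=\{\operatorname{Re}z<x_0,\ |z|>r\}$.

On the circular part of its boundary, the Cauchy–Schwarz inequality gives

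$$
\|P(z)^{-1}\|\le\sqrt{V/(r^2-1)}\le\sqrt V/\varepsilon .
$$

On the straight part, $|\operatorname{Im}z|\ge\sqrt3/2$, so (7) gives $\|P^{-1}\|\le1/\varepsilon$.

The line $\operatorname{Re}z=x_0$ meets the disk $|z|\le r$ in a chord of length $\sqrt3\,r$. Let $\psi(z)$ now be the angle that this chord subtends at $z$. By the inscribed angle theorem, $\psi=\pi/3$ on the circular part of $\partial\Omega$. It vanishes on the straight part. The maximum principle gives

$$
\log\|P(z)^{-1}\|\le\frac3{2\pi}\,\psi(z)\log V+\log(1/\varepsilon)\qquad(z\in\Omega).
$$

On $\Gamma_\rho\cap\Omega$, the integral formula for the angle gives $\psi(z)\le\sqrt3\,r\,(1-\operatorname{Re}z)/(\rho-2)^2$. The rest of $\Gamma_\rho$ is again covered by (7). So Lemma 4 applies with

$$
\sigma=\frac{3\sqrt3\,r}{2\pi}\,\frac{\rho^2}{(\rho-2)^2}\log K,\qquad\kappa=\log(1/\varepsilon).
$$

Let $K\to\infty$, then $\rho\to\infty$ and $\varepsilon\to0$. We obtain $\sqrt h\le\big(\frac{3\sqrt3}{2\pi^2}+o(1)\big)\log K$.

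**Lower bound.** Fix $0<\ell<\sqrt3/2$; implied constants may depend on $\ell$. Use (12) in dimension $k$ with $c=k^{-1/2}$. Let the $y_j$ be the midpoints of $k$ equal subintervals of $[-\ell,\ell]$. The diagonal entries $\zeta_j$ of $X$ satisfy $|\zeta_j|\le|\frac12+i\ell|<1$, so the pair is stable. By (4), $\sqrt h\ge(2/\pi+o(1))\sqrt k$.

Let $|z|=1$. The matrix $(z-X)^{-1}$ is upper triangular with diagonal entries $1/(z-\zeta_j)$. For $j<j'$, its $(j,j')$ entry is

$$
\frac{-c}{(z-\zeta_j)(z-\zeta_{j'})}\prod_{j<l<j'}\frac{z-\zeta_l-c}{z-\zeta_l}.
$$

The point $\zeta_l+c$ is the mirror image of $\zeta_l$ in the line $\operatorname{Re}z=\frac12$. If $\operatorname{Re}z\ge\frac12$, every factor in the product has modulus at most $1$. Otherwise every factor has modulus at least $1$, so it suffices to bound the product over all $l$. A Taylor expansion and a Riemann sum give, uniformly in $z$,

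$$
\sum_{l=1}^k\log\Big|1-\frac c{z-\zeta_l}\Big|=\frac{ck}{2\ell}\int_{-\ell}^{\ell}\frac{\frac12-\operatorname{Re}z}{|z-\frac12-it|^2}\,dt+O(kc^2+c)\le\frac{\pi\sqrt k}{6\ell}+O(1).
$$

The last step holds because the integral is the angle subtended by part of the chord joining $e^{\pm i\pi/3}$, and so is at most $\pi/3$.

It follows that $\log\|(z-X)^{-1}\|\le\pi\sqrt k/(6\ell)+O(\log k)$ on the unit circle. Taking adjoints gives the same bound for $X^*$. After making the pair real, we have $V\le2k\max_{|z|=1}\|P(z)^{-1}\|^2$, and therefore

$$
\log V\le\frac{2\pi\sqrt k}{3\ell}+O(\log k).
$$

We can thus ensure $V\le K$ with $\sqrt k=\big(\frac{3\ell}{2\pi}+o(1)\big)\log K$. This gives $\sqrt h\ge\big(\frac{3\ell}{\pi^2}+o(1)\big)\log K$. Let $\ell\uparrow\sqrt3/2$. ∎

### A.7 The proof of Theorem 4

Put $\varrho=\sqrt{(1+\gamma)(\beta+\gamma)}$ and $r=\gamma+\varrho$. The hypothesis on $\gamma$ is equivalent to $r\ge1$. The two claimed suprema equal $1+\beta+2r$ and $(1+r)^2$.

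**Upper bound.** As in Lemma 2, stability implies $P(-r)\succ0$. Hence

$$
\varrho A=(r-\gamma)A\preceq rA-B\prec(r+1)(r+\beta)=\varrho\,(1+\beta+2r).
$$

This bounds $\|A\|$, and $A+B\preceq(1+\gamma)A$ gives the second bound.

**Lower bound.** Let $Z$ be the $d\times d$ nilpotent shift. For $0<q<1$, let $Y=(Z-q)(I-qZ)^{-1}$. This is a contraction, because

$$
\|(I-qZ)v\|^2-\|(Z-q)v\|^2=(1-q^2)\big(\|v\|^2-\|Zv\|^2\big)\ge0 .
$$

Define

$$
X=-\frac{r+\sqrt\beta}2-\frac{r-\sqrt\beta}2\,Y,\qquad A=1+\beta-X-X^\top,\qquad B=X^\top X-\beta .
$$

Then $P(z)=(z-X^\top)(z-X)$. The only eigenvalue of $Y$ is $-q$, so the only eigenvalue of $X$ tends to $-\sqrt\beta$ as $q\to1$. Fix $q$, independently of $d$, so that the pair is stable.

Since $\|Xv\|\ge\sqrt\beta\,\|v\|$ for all $v$, we have $B\succeq0$. Also $\|X+\gamma\|\le\max(r-\gamma,\gamma-\sqrt\beta)=\varrho$, so

$$
\gamma A-B=\varrho^2-(X+\gamma)^\top(X+\gamma)\succeq0 .
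$$

Take $v=\mathbf 1/\sqrt d$. As $d\to\infty$,

$$
(Y-I)v=(1+q)(I-qZ)^{-1}(Z-I)v\to0,
$$

and hence $Xv+rv\to0$. Therefore $v^\top Av\to1+\beta+2r$ and $v^\top(A+B)v=\|(I-X)v\|^2\to(1+r)^2$. ∎
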